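# Storage, Load and Latency Limits for Hot-Data Download

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage system is encoded before it is known which of its $k$ data symbols will become hot. Download time in this setting has been analyzed for particular codes under particular schedulers. We study the optimum over all codes, on any finite alphabet, and all schedulers, when requests for one symbol form a Poisson process of rate $\lambda$. For unit-rate exponential servers, the number of servers needed for mean download time $T\le1$ is $N(k,\lceil\lambda T\rceil)/T$ up to a factor $O((\log^*k)^2)$. Here $N(k,t)$ is the length of the shortest code with availability $t$ and unrestricted locality. A variant covers $T>1$. We also find the optimal download time on $n$ servers in two asymptotic regimes. At code rate $R\in(0,1)$ and load $1\ll\lambda\le n^{1-\epsilon}$, it converges to the $R$-quantile of the service time, provided that the service time is positive with finite mean and the quantile is unique. With $n\ge2^k-1$ exponential servers and $\lambda=\rho n$ for fixed $0<\rho<1/2$, it equals $2^{(\max\{0,6\rho-2\}+o(1))k}/n$.

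## I. Introduction

Demand in a storage system is often concentrated on a small part of the data, and that part is rarely known at the time of writing. Replication prepares for this by keeping many copies of everything. Availability codes [4] aim to use fewer servers. Each data symbol has several disjoint recovery sets, and one server helps to recover many symbols. *Availability* counts these sets and *locality* bounds their size.

Kadhe, Soljanin and Sprintson [2] computed the download time of such codes at low traffic. Aktaş, Najm and Soljanin [1] studied the queues that form in a simplex coded system. They compared several schedulers, including *replicate-to-all*, which uses every recovery group for every request, and *select-one*, which uses a single group. Other localities are treated in [3]. Work on the service rate region [5], [6], [7] optimizes the code, but its criterion is stability rather than delay. Work on random access in DNA storage [8], [9] optimizes the code for a single request that competes with no other.

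These results leave open how fast hot data can be downloaded, at a given load and storage budget, when both the code and the scheduler may be chosen. We give three answers for $k$ symbols, $n$ servers and Poisson requests of rate $\lambda$ for any one symbol.

1) *The general trade-off* (Thm. 1). With unit-rate exponential servers, the least number $n^*$ of servers that achieves mean download time $T\le1$ satisfies
$$
c\,\frac{N(k,\lceil\lambda T\rceil)}{T}\;\le\; n^*\;\le\; C(\log^*2k)^2\,\frac{N(k,\lceil\lambda T\rceil)}{T}
$$
for all $k$ and $\lambda$, with absolute constants $c,C>0$. The theorem also covers $T>1$. Up to an iterated logarithm, the queueing problem is thus equivalent to a question about availability alone. The function $N$ is not known for all parameters, but known codes already give $n^*=k^{o(1)}(k/T+\lambda)$, whereas replication needs at least $k\lambda$ servers.

2) *Fixed code rate* (Thm. 2). Let $k/n\to R\in(0,1)$ and $1\ll\lambda\le n^{1-\epsilon}$. For any positive service time with finite mean and a unique $R$-quantile, the optimal download time converges to that quantile. The limit does not depend on the load.

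3) *Linear load* (Thm. 3). Take $n=2^k-1$ exponential servers, as for the simplex code, and $\lambda=\rho n$. The optimal download time is $n^{-1+o(1)}$ for fixed $0<\rho\le1/3$, and $n^{6\rho-3+o(1)}$ for $1/3<\rho<1/2$. For the simplex code accessed as in [1], it stays bounded away from zero under every scheduler.

The lower bound in the first result comes from a simple picture. In a window of length about $T$, about $nT$ servers respond and about $\lambda T$ requests are completed. The responses therefore form a short code with high availability. For the upper bound, we protect an arbitrary availability code against stragglers at almost no cost, however large its recovery sets are. This construction cuts symbols into pieces and needs a large alphabet.

Several tools come from elsewhere. Sampling coordinates to bound the length of a code goes back to Katz and Trevisan [12]. Encoding pieces of a symbol and scattering them is due to Alon, Edmonds and Luby [13], and was applied to local decoding in [14]. Rounds whose fan-out grows as a tower of twos are known from parallel load balancing [15]. Thm. 2 uses lifted codes [16] and Friedgut's junta theorem [17], and Thm. 3 uses Efremenko's three-query codes [19].

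Sec. II defines the model. Sec. III shows how any scheduler exhibits disjoint recovery sets, and finds an order-optimal scheduler for the access model of [1]. Secs. IV, V and VI prove the three theorems.

## II. System Model

An $(n,k)$ code over a finite alphabet $\Sigma$, with $|\Sigma|\ge2$, is a list of arbitrary functions $c_1,\dots,c_n:\Sigma^k\to\Sigma$. Server $i$ stores $c_i(x)$, where $x=(x_1,\dots,x_k)$ is the data. A set of servers is a *recovery set* for $x_a$ if its contents determine $x_a$. Counting the possible contents gives the following.

**Observation 1.** A set of $s$ servers is a recovery set for at most $s$ data symbols.

**Definition 1.** $N_m(k,t)$ is the least length of a code, over any alphabet, in which each of the $k$ symbols has a list of $t$ recovery sets that uses every server at most $m$ times. Sets may be repeated in a list. We write $N(k,t)=N_1(k,t)$.

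For $m=1$ the sets are disjoint, and the codes are also called PIR codes [10]. A systematic server counts as one of the $t$ sets. The parameter $m$ appears in the definition of batch codes [11]. Counting gives the lower bound, and replication the upper bound, in
$$
\max\{k,t/m\}\le N_m(k,t)\le k\lceil t/m\rceil. \tag{1}
$$

After the code is fixed, one symbol $x_a$ becomes hot. The system starts empty, and requests for $x_a$ arrive at the points $A_1<A_2<\cdots$ of a Poisson process of rate $\lambda$. Server $i$ delivers its content to request $j$ after working for it for a total time $V_{ji}$. These times are i.i.d. with distribution function $F$, and independent of the arrivals. A server works for one request at a time. As in [1], a delivery benefits only the request that receives it.

A request is complete when the servers that have delivered to it form a recovery set. Its download time $T_j$ runs from arrival to completion.

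A *scheduler* is any rule that assigns servers to requests using the past and its own randomness. It knows $a$, and may replicate, preempt, resume, cancel or idle. By idling for a random time it can imitate service to a request that is absent or already complete. Our constructions do so whenever convenient.

**Definition 2.** The mean download time is $\bar T=\limsup_{M\to\infty}\frac1M\sum_{j\le M}\mathbb E T_j$. A code *achieves* $T$ if for every $a$ some scheduler has $\bar T\le T$. We let $T^*(n,k,\lambda)$ be the infimum of the values achieved by $(n,k)$ codes, and $n^*(k,\lambda,T)$ the least length of a code that achieves $T$.

Except in Sec. V, service times are exponential with mean one. Equivalently, each server has an independent unit-rate Poisson clock, and at each tick it delivers to the request it is working for, if any. If $g$ servers hold the same content and always work for the same request, they act as one server of rate $g$.

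We use the Pollaczek–Khinchine (PK) formula. An $M/G/1$ queue with arrival rate $\lambda'$ and service time $S$, where $\lambda'\mathbb ES<1$, has stationary mean waiting time $\lambda'\mathbb ES^2/(2(1-\lambda'\mathbb ES))$. This is an upper bound for a queue that starts empty.

## III. Availability Required by a Scheduler

### A. Deliveries in a time window

For a vector $\Pi$ of nonnegative integers, let $\nu_a(\Pi)$ be the length of the longest list of recovery sets for $x_a$ that uses each server $i$ at most $\Pi_i$ times. Let $\Gamma_s$ be a sum of $s$ independent exponential variables of rate $\lambda$.

**Lemma 1.** Suppose that some scheduler has $\bar T\le T$ when $x_a$ is hot. Let $w_1,w_2>0$, and let $\Pi_1,\dots,\Pi_n$ be independent Poisson variables with mean $w_1+w_2$. Then for every integer $t\ge1$,
$$
\mathbb E\,(t-\nu_a(\Pi))^+\le t\left(\Pr\{\Gamma_{t-1}>w_1\}+\frac{T}{w_2}\right). \tag{2}
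$$
In particular, for $t=\lceil\lambda T\rceil$ and Poisson mean $32T$,
$$
\mathbb E\,(t-\nu_a(\Pi))^+\le t/8. \tag{3}
$$

*Proof.* Fix $\epsilon>0$. By Def. 2, there is an index $j$ such that $\mathbb ET_j,\dots,\mathbb ET_{j+t-1}$ have average at most $T+\epsilon$. Let $\Pi_i$ count the ticks of server $i$ in $(A_j,A_j+w_1+w_2]$. The clocks are independent of the arrivals, so $\Pi$ has the stated law.

Consider those of the $t$ requests that arrive by time $A_j+w_1$ and have download time at most $w_2$. Each receives a whole recovery set inside the window, and a tick serves at most one of them. Their number is therefore at most $\nu_a(\Pi)$. By Markov's inequality, the expected number of the other requests is at most $t\Pr\{\Gamma_{t-1}>w_1\}+t(T+\epsilon)/w_2$. Letting $\epsilon\to0$ gives (2).

For (3), take $w_1=w_2=16T$ and use $\mathbb E\Gamma_{t-1}\le T$. ∎

The law of $\Pi$ depends on neither the scheduler nor the hot symbol. One sample can therefore be tested against all $k$ symbols.

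### B. Scheduling over fixed recovery groups

Lemma 1 holds equally if only a prescribed family of recovery sets may be used. We first apply it to the access model of [1], [3].

**Proposition 1.** Fix $r\ge2$. Suppose that a request must be served by a systematic server or by one of $t$ disjoint groups of $r$ servers. For $\lambda\le t$, every scheduler has
$$
\bar T=\Omega_r\!\left(t^{-1/r}+(\lambda/t)^{1/(r-1)}\right).
$$
There is $c_r>0$ such that some scheduler attains this order whenever $\lambda\le c_rt$.

*Proof.* Let $T=\bar T$, $w=32T$ and $s=\lceil\lambda T\rceil$. A minimum of nonnegative integers is at most their product, so $\mathbb E\nu_a(\Pi)\le w+tw^r$. By (3), $\mathbb E\nu_a(\Pi)\ge7s/8$. Hence either $w>3/8$ or $tw^r\ge\frac12\max\{1,\lambda T\}$. Both cases give the lower bound.

For the upper bound, form $\lfloor t/g\rfloor$ pools of $g$ groups and send each request to a uniformly random pool. A pool serves one request at a time with all its servers. Its service time $S$ satisfies $\Pr\{S\le g^{-1/r}\}\ge1-\exp(-2^{-r})$. By memorylessness, $g^{1/r}S$ has a geometrically bounded tail, so $\mathbb ES^2\le B^2g^{-2/r}$ for some $B=B(r)\ge1$.

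The utilization of a pool is at most $2B\lambda g^{1-1/r}/t$. For $\lambda\le t/(4B)$, choose
$$
g=\left\lfloor\min\left\{t,\;(t/(4B\lambda))^{r/(r-1)}\right\}\right\rfloor .
$$
The utilization is then at most $1/2$, and the PK formula gives $\bar T\le\frac32Bg^{-1/r}$. ∎

For simplex codes, $r=2$ and the optimal order is $t^{-1/2}+\lambda/t$. The pool size moves from replicate-to-all towards select-one as the load grows.

## IV. The Minimum Number of Servers

### A. Protecting a code against stragglers

In Prop. 1, large locality is costly because a request needs every member of a group. A second layer of coding removes nearly all of this cost. It delivers almost all coordinates of the original code in very few rounds. Each round leaves fewer coordinates missing, so the next round can spend more nodes on each of them.

Let $b_0=1$ and $b_{j+1}=2^{b_j}$. Let $J=\log^*2k$ be the least index with $b_J\ge2k$.

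**Lemma 2.** Fix $N\ge k$ and $p\in[1/2,1]$, and let $h$ be a sufficiently large multiple of $b_{J-1}$. Symbols $y_1,\dots,y_N\in\Sigma^h$ can be encoded on at most $96JN$ nodes, each storing an element of $\Sigma^h$, so that the following holds.

There is an adaptive procedure with $J$ rounds that uses each node at most once, by assigning it to one symbol. Suppose that assigned nodes respond independently with probability $p$. Then with probability at least $1/2$, all but at most $N/(4k)$ symbols are determined by the responding nodes assigned to them.

*Proof.* The nodes form levels $j=0,\dots,J-1$. At level $j$, put $b=b_j$. Cut each $y_u$ into $b$ pieces and encode them into $32b$ pieces, any $b$ of which determine $y_u$. This is possible for large $h$: identify $\Sigma^{h/b}$ with a product of finite fields, each of size at least $2^{h/b}\ge32b$, and use a Reed–Solomon code in each factor.

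The level has $32b$ rows. For each row, independently, order $[N]$ uniformly at random and cut it into $\lceil N/b\rceil$ cells of size at most $b$. Each cell of row $\ell$ is a node, which stores the $\ell$th coded piece of every symbol in the cell. Since $b<2k\le2N$, the level has at most $32(N+b)\le96N$ nodes.

Let $U_j$ be the set of symbols still missing before round $j$, so that $U_0=[N]$. In round $j$, every node of level $j$ whose cell contains exactly one member of $U_j$ is assigned to that member. A symbol stops being missing when $b$ of its assigned nodes respond. Note that $U_j$ is independent of the partitions and responses at level $j$.

Call $U_j$ *small* if $j=0$ or $|U_j|\le N/(2b_j)$. Condition on a small $U_j$ and fix $u\in U_j$. If $j=0$, the cells are singletons. Otherwise, the probability that $u$ shares its cell in a given row with another member of $U_j$ is at most
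$$
(|U_j|-1)\frac{b-1}{N-1}\le\frac12 .
$$
The rows are independent, so the number $X$ of responses for $u$ dominates a $\mathrm{Binomial}(32b,1/4)$ variable. Therefore
$$
\Pr\{X<b\}\le2^b\,\mathbb E2^{-X}\le2^b(7/8)^{32b}\le2^{-5b}.
$$
By Markov's inequality, $U_{j+1}$ fails to be small with conditional probability at most $2b_{j+1}2^{-5b}=2\cdot16^{-b}$.

These bounds sum to at most $2/15$. So with probability at least $13/15$, we have $|U_J|\le N/(2b_J)\le N/(4k)$. Some fixed choice of the partitions does at least as well as this average. ∎

### B. Matching bounds

**Theorem 1.** Let service times be exponential with mean one. For any $k\ge1$ and $\lambda,T>0$, put $m=\lceil T\rceil$ and $t=\lceil\lambda T\rceil$. Then
$$
\frac1{276}\cdot\frac{m\,N_m(k,t)}{T}\;\le\;n^*(k,\lambda,T)\;\le\;2016\,(\log^*2k)^2\cdot\frac{m\,N_m(k,t)}{T}.
$$

*Proof. Lower bound.* Suppose that an $(n,k)$ code achieves $T$. Let the $\Pi_i$ be independent Poisson variables with mean $32T$, and call $a$ *good* if $\nu_a(\Pi)\ge t/2$. By (3), each symbol fails to be good with probability at most $1/4$. So with probability at least $1/2$, at least half of the symbols are good.

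Form a new code with $\lceil\Pi_i/m\rceil$ copies of coordinate $i$, and let $L$ be its length. If $m=1$, then $\mathbb EL=32nT$. If $m>1$, then $m\le2T$ and $\mathbb EL\le n(32T/m+1)\le34nT/m$. In both cases $\Pr\{L>69nT/m\}<1/2$.

Fix an outcome with $L\le69nT/m$ and at least $k/2$ good symbols, and set the other symbols to constants. Each good symbol has a list of $\lceil t/2\rceil$ recovery sets that uses coordinate $i$ at most $\Pi_i$ times. These uses can be spread over the copies of $i$, at most $m$ to a copy.

Duplicating every coordinate doubles the number of recovery sets. Using the resulting code twice, on separate data, doubles the number of symbols. Hence $N_m(k,t)\le4L\le276nT/m$.

*Upper bound.* Take a code of length $N=N_m(k,t)$ as in Def. 1. Applying it letter by letter gives a code over $\Sigma^h$ with the same recovery sets. Encode its coordinates $y_1,\dots,y_N$ by Lemma 2, with $p=\Pr\{\mathrm{Poisson}(2m)\ge m\}$. Markov's inequality for the time of the $m$th tick of a clock shows that $p\ge1/2$. Store each node on
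$$
g=\lceil20Jm/T\rceil\le21Jm/T
$$
servers, which act as one server of rate $g$. This uses at most $2016J^2mN/T$ servers, and the code does not depend on the hot symbol.

Divide time into slots, each consisting of $J$ rounds of length $2m/g$. The slot length is $\sigma=2Jm/g\le T/10$. Each arrival joins one of $t$ FIFO queues, chosen uniformly at random. At the start of a slot, match the queues to the $t$ listed recovery sets of $x_a$ by a fresh uniform permutation.

During the slot, run the procedure of Lemma 2. A node assigned to $y_u$ serves in turn the head requests of the queues whose recovery sets contain $u$. There are at most $m$ of these, and we pad with imitated services to make exactly $m$. The node *responds* if it finishes all $m$ within the round. Nodes thus respond independently with probability $p$.

With probability at least $1/2$, at most $N/(4k)$ coordinates remain missing. If $t<m$, then $N=k$ by (1), so none is missing. If $t\ge m$, then $N\le2kt/m$, and the missing coordinates meet at most $mN/(4k)\le t/2$ of the listed sets. A head request whose set has no missing coordinate is complete. The other head requests try again in the next slot.

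Because of the random matching, each attempt succeeds with a fixed probability of at least $1/4$, independently of the past. Allowing one extra slot to reach a slot boundary, each queue is dominated by an $M/G/1$ queue with service time $S=\sigma(1+Y)$, where $Y\ge1$ is geometric with mean $4$. Here $\mathbb ES=5\sigma$, $\mathbb ES^2=37\sigma^2$, and the arrival rate is $\lambda/t\le1/T$. The PK formula gives
$$
\bar T\le5\sigma+37\sigma^2/T<T. \qquad ∎
$$

### C. An explicit estimate

Thm. 1 turns any bound on the length of availability codes into a bound for the queueing system. We use the following result of Guo, Kopparty and Sudan [16]. For fixed $d\ge2$, as $Q\to\infty$ through powers of two, the functions $f:\mathbb F_Q^d\to\mathbb F_Q$ that sum to zero on every affine line form a linear space of dimension $(1-o(1))Q^d$.

Encode this *lifted code* systematically. Each data symbol $f(u)$ then has at least $Q^{d-1}$ disjoint recovery sets of size $Q-1$, one for each line through $u$.

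**Corollary 1.** For unit-rate exponential servers, every $\epsilon>0$, and all $k,\lambda,T$,
$$
c\left(k+\frac kT+\lambda\right)\le n^*(k,\lambda,T)\le C_\epsilon(\log^*2k)^2\left(k+\frac kT+k^\epsilon\lambda\right),
$$
where $c>0$ is absolute and $C_\epsilon$ depends only on $\epsilon$.

*Proof.* The lower bound follows from (1) and Thm. 1. For the upper bound, fix $d\ge\max\{2,1/\epsilon\}$ and take a lifted code of dimension at least $k$ with $Q^d=O_d(k)$. Repeating each coordinate $\lceil t/(mQ^{d-1})\rceil$ times gives $N_m(k,t)\le Q^d+Qt/m$. Now use $m/T\le1+1/T$ and $t/T\le\lambda+1/T$ in Thm. 1. ∎

## V. Fixed Code Rate and General Service Times

At a fixed storage overhead we can find the exact limit of the download time, and the servers need not be exponential.

**Theorem 2.** Let the service time $V$ be positive with finite mean. Let $R\in(0,1)$, and suppose that $F(y)<R$ for $y<\tau$ and $F(y)>R$ for $y>\tau$. Fix $\epsilon>0$. If $n\to\infty$, $k/n\to R$, $\lambda\to\infty$ and $\lambda\le n^{1-\epsilon}$, then
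$$
T^*(n,k,\lambda)\to\tau .
$$
The lower bound holds even for schedulers that know all service times in advance. The upper bound holds even when the rate $\lambda$ is split arbitrarily into independent Poisson streams for the $k$ symbols.

For exponential servers, $\tau=\ln\frac1{1-R}$. Some condition on the load is needed for the lower bound, since for $\lambda\to0$ long systematic MDS codes approach $\mathbb E\min\{V,\tau\}$. Under heavy load no small set of servers can help many requests, and this is what the proof exploits.

We need two facts about a Boolean function $f$ of a *$p$-random set*, which contains each element of $[n]$ independently with probability $p$. The total influence of $f$ is the expected number of elements whose insertion or removal changes its value.

* *Margulis–Russo formula* [18, Ch. 8]. If $f$ is increasing, its total influence equals $\frac{d}{dp}\Pr\{f=1\}$.
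* *Friedgut's theorem* [17], [18, Ch. 10]. Given $0<p_1<p_2<1$, $I<\infty$ and $\gamma>0$, there is $K_0$ with the following property. If $p\in[p_1,p_2]$ and $f$ has total influence at most $I$, then $f$ agrees with probability at least $1-\gamma$ with a Boolean function of at most $K_0$ coordinates.

*Proof of Thm. 2. Lower bound.* Suppose that along a subsequence there are codes with $\bar T<\tau-2\eta$ for every hot symbol, where $0<\eta<\tau/2$. Put $y=\tau-\eta$ and $\beta=\eta/\tau$, and choose $F(y)<p_1<p_2<R$.

Fix a hot symbol $x_a$ and its scheduler. Take $M\ge\lambda y$ sufficiently large, and let $j$ be uniform on $[M]$. Markov's inequality gives $\Pr\{T_j\le y\}\ge\beta$. If $T_j\le y$, let $W_j$ be the set of servers that have delivered to request $j$ by its completion. Otherwise let $W_j$ be empty.

All these deliveries occur by time $A_M+y$, so for every server $i$,
$$
\sum_{j\le M}V_{ji}\mathbf 1\{i\in W_j\}\le A_M+y .
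$$
For the uniform index $j$, this gives $\mathbb E[V_{ji}\mathbf 1\{i\in W_j\}]\le2/\lambda$. Splitting according to whether $V_{ji}\le\lambda^{-1/2}$, we obtain
$$
\Pr\{i\in W_j\}\le\delta:=F(\lambda^{-1/2})+2\lambda^{-1/2}\to0 .
$$
The set $W_j$ is contained in $\{i:V_{ji}\le y\}$, which is an $F(y)$-random set. Hence for every fixed $K\subseteq[n]$ and every $p$-random set $B$ with $p\ge F(y)$,
$$
\Pr\{B\setminus K\text{ is a recovery set for }x_a\}\ge\beta-|K|\delta. \tag{4}
$$

Let $f(B)$ indicate that $B$ is a recovery set for $x_a$. By the Margulis–Russo formula, there is $p\in[p_1,p_2]$ at which $f$ has total influence at most $1/(p_2-p_1)$. Fix $\gamma>0$. At this $p$, Friedgut's theorem gives a function $f'$ of $B\cap K$ with $\Pr\{f\ne f'\}\le\gamma$, where $|K|\le K_0$ and $K_0$ depends on neither $n$ nor $a$.

For large $n$, the event in (4) has probability at least $\beta/2$. It is independent of $\{f'=0\}$, and when both events occur we have $f\ne f'$. Thus $\Pr\{f'=0\}\le2\gamma/\beta$, and
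$$
\Pr\{f=0\}\le\gamma+2\gamma/\beta .
$$
By monotonicity the same bound holds at $p_2$, for every $a$. A $p_2$-random set therefore recovers at least $k(1-\gamma-2\gamma/\beta)$ symbols on average. By Observation 1 it recovers at most $p_2n$ on average. For small $\gamma$ this contradicts $k/n\to R>p_2$.

*Upper bound.* Fix $\eta>0$. Choose $\theta$ with $R<\theta<F(\tau+\eta)$, then $\zeta>0$ with $(1-\zeta)\theta>R$, and an integer $d>\max\{2,3/\epsilon\}$. Let $Q$ be the largest power of two with $Q^d\le\zeta\theta n$, and put $b=\lceil\theta Q\rceil$.

Divide the coordinates of the lifted code of Sec. IV-C into blocks of size $b$, padding the last block. Store each block on $Q$ servers using a $[Q,b]$ Reed–Solomon code. This places $(1-o(1))Q^d$ data symbols on $(1+o(1))Q^d/\theta\le(\zeta+o(1))n$ servers. Take as many copies, on separate data, as fit on $n$ servers. They hold at least $(1-\zeta-o(1))\theta n\ge k$ symbols.

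A request for $f(u)$ chooses a uniformly random line through $u$ and joins every block that contains another point of this line. It joins fewer than $Q$ blocks, and any given block with probability at most $b/Q^{d-1}\le Q^{2-d}$. A block serves one request at a time, in FIFO order, until $b$ of its servers have delivered. Each block is then an $M/G/1$ queue with arrival rate at most $\lambda Q^{2-d}$. Its service time $S$ is the $b$th smallest of $Q$ independent copies of $V$.

Hoeffding's inequality gives $\Pr\{S>\tau+\eta\}\le e^{-cQ}$ for some $c>0$ and all large $Q$. For $y\ge\mathbb EV$, a union bound gives
$$
\Pr\{S>y\}\le2^Q(1-F(y))^{Q-b+1}\le2^Q(\mathbb EV/y)^{(1-\theta)Q}.
$$
Use the first bound up to a large constant $y$ and the second beyond it. This shows that $\mathbb ES^2=O(1)$ and that $\mathbb E(S-\tau-\eta)^+$ is exponentially small in $Q$.

The download time of a request is at most its largest block service time plus the sum of its block waiting times. Since $\lambda=O(Q^{d-d\epsilon})$ and $d\epsilon>3$, the PK formula yields
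$$
\bar T\le\tau+\eta+Q\,\mathbb E(S-\tau-\eta)^++O(\lambda Q^{3-d})=\tau+\eta+o(1).
$$
The bound on the arrival rate of a block holds for any mixture of requested symbols. Since $\eta$ was arbitrary, the proof is complete. ∎

## VI. Download at Linear Load

The simplex code uses $2^k-1$ servers so that any one symbol can be requested at a rate close to half the number of servers. We now ask how fast a system of this size can be. A load $\lambda=\rho n$ allows at most $1/\rho$ deliveries per request on average. Once $\rho>1/3$, many requests must be served by pairs, and codes with many recovery pairs are long.

Exponential length bounds of this kind are known for linear codes [20], [21] and for small alphabets [22]. We need one that holds for every alphabet and has the exact leading constant. It is proved in the Appendix.

**Lemma 3.** In an $(N,k)$ code, suppose that $x_a$ has $p_a$ disjoint recovery sets of size two, for each $a$. Then
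$$
\frac2N\sum_{a=1}^kp_a\le\log_2N+7\sqrt k+3 .
$$

For triples we use Efremenko's matching vector code [19], in the following form. There is a finite field $\mathbb F$ such that for every $k$ there are an abelian group $G$ with $\log|G|=k^{o(1)}$, maps $\chi_0,\dots,\chi_k:G\to\mathbb F\setminus\{0\}$, and elements $g_{a1},g_{a2},g_{a3}\in G$ with this property. For every $a$ and every $w\in G$, the values of $\sum_{i=0}^kx_i\chi_i$ at the three points $w+g_{a\ell}$ determine $x_a$.

**Theorem 3.** Let service times be exponential with mean one. Fix $\rho>0$, and let $k\to\infty$ with any $n\ge2^k-1$. If $\rho<1/2$, then
$$
T^*(n,k,\rho n)=\frac1n\,2^{(\max\{0,\,6\rho-2\}+o(1))k}.
$$
If $\rho>1/2$, then $T^*(n,k,\rho n)=\infty$ for all large $k$.

*Proof. Lower bound.* Suppose that a code achieves a finite $T$ at $\lambda=\rho n$. Thm. 1 and (1) give $nT\ge k/276$. This settles the case $\rho\le1/3$, and shows that $\lambda T\to\infty$.

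Let $\rho>1/3$ and fix a small $\epsilon>0$. Apply Lemma 1 with
$$
t=\lceil\lambda T/\epsilon^3\rceil,\qquad w_1=(1+\epsilon)t/\lambda,\qquad w_2=\epsilon t/\lambda .
$$
Then $T/w_2\le\epsilon^2$, and Chebyshev's inequality gives $\Pr\{\Gamma_{t-1}>w_1\}\le\epsilon^2$ for large $k$. Hence $\Pr\{\nu_a(\Pi)<(1-\epsilon)t\}\le2\epsilon$ for each $a$. With probability at least $1/2$, this event occurs for at most $4\epsilon k$ symbols. Also $\sum_i\Pi_i\le(1+3\epsilon)t/\rho$ with probability tending to one.

Fix an outcome with both properties. Take $\Pi_i$ copies of coordinate $i$ and set the exceptional symbols to constants. We obtain a code with $k'\ge(1-4\epsilon)k$ symbols and length $N=O_\epsilon(nT)$. Every symbol has $t'=\lceil(1-\epsilon)t\rceil$ disjoint recovery sets, and $\rho':=t'/N\ge(1-4\epsilon)\rho$.

Among the sets for $x_a$, let $s_a$ have size one and $p_a$ have size two. Disjointness gives
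$$
N\ge s_a+2p_a+3(t'-s_a-p_a).
$$
By Observation 1, $\sum_as_a\le N$. Therefore
$$
\frac2N\sum_ap_a\ge(6\rho'-2)k'-4. \tag{5}
$$
Lemma 3 now gives $\log_2N\ge(6\rho'-2)k'-O(\sqrt k)$. Letting $k\to\infty$ and then $\epsilon\to0$ proves the lower bound.

The left side of (5) is at most $k'$. If $\rho>1/2$ and $\epsilon$ is small, (5) is therefore impossible for large $k$, and no finite $T$ is achieved.

*Upper bound.* Let $\rho<1/2$. Fix $\alpha$ with $\max\{0,6\rho-2\}<\alpha<1$, and put $s=\lceil\alpha k\rceil$. Let $I_1,\dots,I_k$ be the cyclic intervals of length $s$ in $[k]$. For each $j\in[k]$, $z\subseteq I_j$, $w\in G$ and $\ell\in\{1,2,3\}$, create the coordinate
$$
c_{j,z,w,\ell}(x)=\chi_0(w)\sum_{i\in z}x_i+\sum_{i=1}^k\chi_i(w)x_i .
$$
For fixed $j$ and $z$ this is Efremenko's code, repeated three times, with a simplex coordinate in the role of $x_0$. The total length is $N=3k2^s|G|=2^{(\alpha+o(1))k}=o(n)$.

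Fix $a$, and partition the coordinates with first index $j$ as follows.

* If $a\in I_j$, pair $(j,z,w,\ell)$ with $(j,z\triangle\{a\},w,\ell)$. The two contents differ by $\pm\chi_0(w)x_a$, so the pair recovers $x_a$.
* If $a\notin I_j$, use the triples $\{(j,z,w+g_{a\ell},\ell):\ell=1,2,3\}$. Each recovers $x_a$.

The symbol lies in exactly $s$ intervals, so the number $t$ of sets in this partition satisfies
$$
\frac tN=\frac{s}{2k}+\frac{k-s}{3k}\ge\frac{2+\alpha}6>\rho .
$$

Store each coordinate on $g=\lfloor n/N\rfloor$ servers, and send each request to a uniformly random set of the partition. Each coordinate is an $M/M/1$ queue with service rate $g$ and arrival rate $\lambda/t\le\frac{6\rho}{2+\alpha}\cdot\frac nN$. A request joins at most three queues, so
$$
\bar T\le\frac3{g-\lambda/t}=O_{\alpha,\rho}(N/n).
$$
Letting $\alpha$ decrease to $\max\{0,6\rho-2\}$ completes the proof. ∎

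The recovery sets of every symbol load all coordinates equally, so this construction also serves mixed Poisson arrivals with the same bound. The exponent of $nT^*$ approaches that of the simplex length only as $\rho$ approaches the stability limit $1/2$.

## Appendix

### A. Proof of Lemma 3

View the recovery pairs of $x_a$ as a matching $M_a$ on $[N]$, whose edges have label $a$. We delete a few edges and then show that a random walk on the remaining ones is usually determined by its endpoints.

Let $x$ be uniform on $\Sigma^k$. Entropy $H$ and mutual information $I$ refer to this randomness and use logarithms to base $|\Sigma|$. Put
$$
\phi_u(a)=1-H(c_u\mid x_1,\dots,x_a),\qquad0\le a\le k .
$$
This quantity lies in $[0,1]$ and is nondecreasing in $a$.

*Deleting edges.* If $uv\in M_a$, then, as in [23, Lemma 1],
$$
H(c_u\mid x_{<a})+H(c_v\mid x_{<a})\ge H(c_u,c_v,x_a\mid x_{<a})\ge1+H(c_v\mid x_{\le a}).
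$$
That is, $\phi_u(a-1)\le\phi_v(a)-\phi_v(a-1)$. Summing over both orientations of all edges gives
$$
\sum_a\;\sum_{u\text{ covered by }M_a}\phi_u(a-1)\le N. \tag{6}
$$

Put $\eta=1/(3\sqrt k)$, and let $\kappa(u)$ be the number of $a\in[k]$ with $\phi_u(a)\le\eta$. Let $M_a'$ consist of the edges $uv\in M_a$ with $a\le\min\{\kappa(u),\kappa(v)\}$. A deleted edge has an endpoint $u$ with either $a=\kappa(u)+1$ or $\phi_u(a-1)>\eta$. By (6), at most $N+N/\eta$ edges are deleted.

Since the data symbols are independent, every $u$ satisfies
$$
\sum_{a\le\kappa(u)}I(x_a;c_u)\le I(x_{\le\kappa(u)};c_u)\le\eta. \tag{7}
$$
Moreover, every edge $uv\in M_a$ satisfies
$$
H(c_v\mid c_u,x_a)=H(c_v\mid c_u)-H(x_a\mid c_u)\le I(x_a;c_u). \tag{8}
$$

*The walk.* Choose $u_0$ uniformly in $[N]$. For $a=1,\dots,k$, if $u_{a-1}$ is covered by $M_a'$, let $u_a$ be its partner with probability $1/2$. In all other cases let $u_a=u_{a-1}$. Every $u_a$ is uniform. Let $D$ be the set of labels at which the walk moves, and put
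$$
Z=\sum_{a\in D}\bigl(I(x_a;c_{u_{a-1}})+I(x_a;c_{u_a})\bigr),
$$
where each term is evaluated with the walk held fixed. By (7),
$$
\mathbb EZ=\frac1N\sum_a\;\sum_{u\text{ covered by }M_a'}I(x_a;c_u)\le\eta .
$$
Thus $Z<1/3$ with probability at least $1-3\eta$.

*Recovering the walk from its endpoints.* Fix a walk with $Z<1/3$, and let $S=\{1,\dots,\kappa(u_k)\}$. The largest label in $D$, if there is one, belongs to a retained edge at $u_k$, so $D\subseteq S$. For $a\in S$ define
$$
\Delta_a=H(x_a\mid c_{u_0},c_{u_k},x_{S\setminus\{a\}}).
$$
Both $S$ and these numbers depend only on the endpoints.

Suppose that $a\in D$. Apply (8) and the chain rule forwards from $u_0$ to $u_{a-1}$, and backwards from $u_k$ to $u_a$. Since $c_{u_{a-1}}$ and $c_{u_a}$ determine $x_a$,
$$
\Delta_a\le H(c_{u_{a-1}}\mid c_{u_0},x_{S\setminus\{a\}})+H(c_{u_a}\mid c_{u_k},x_{S\setminus\{a\}})\le Z<\tfrac13 .
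$$
Suppose instead that $a\in S\setminus D$. Applying (8) backwards along the whole walk gives $H(c_{u_0}\mid c_{u_k},x_{S\setminus\{a\}})\le Z$. Also
$$
I(x_a;c_{u_k}\mid x_{S\setminus\{a\}})\le1-H(c_{u_k}\mid x_S)\le\eta .
$$
Hence $\Delta_a\ge1-\eta-Z>1/3$. It follows that $D=\{a\in S:\Delta_a<1/3\}$.

*Counting.* The walk tosses a fair coin at step $a$ with probability $2|M_a'|/N$. Given $u_0$, the set $D$ therefore has entropy $\frac2N\sum_a|M_a'|$ bits. It can be recovered from $(u_0,u_k)$ with error probability at most $3\eta$, so Fano's inequality gives
$$
\frac2N\sum_a|M_a'|\le\log_2N+1+3\eta k .
$$
Restoring the deleted edges adds at most $2+2/\eta$ to the left side. With $\eta=1/(3\sqrt k)$, the resulting bound is $\log_2N+7\sqrt k+3$. ∎
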